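# Optimal Control of an SIR Epidemic Model with Lagged Behavioral Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIR epidemic in which the agents react to an exponentially weighted average $m$ of past prevalence. A planner reduces the infection rate at linear cost and must keep prevalence below a threshold. When the reaction is instantaneous, the optimal policy is known to be *filling the box*: wait until the threshold is reached, then hold prevalence there. We consider separable infection rates satisfying monotonicity and curvature conditions, which include the saturating response $\beta_0/(1+am)$. The outbreak is assumed to be growing initially, at least as fast as $m$, and to require an intervention. We prove that filling the box is not optimal for any positive lag. Every optimal intervention ends strictly below the threshold and is followed by an uncontrolled rebound that peaks exactly at it. We then characterize the optimal policy when the lag is at least two infectious periods and, for the saturating response, for every lag when $R_0\le3$. In these cases it is a single intervention built from two explicit feedback laws, it is determined by one switching time, and it is unique for almost every initial state. An example with large $R_0$ shows that filling the box can cost arbitrarily many times the optimum.

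**Key words.** Epidemic models, behavioral feedback, information delay, state constraints, singular control.

**MSC codes.** 49K15, 34H05, 92D30

## 1. Introduction

During an outbreak, transmission is reduced both by public restrictions and by the precautions that people take on their own. A planner who wants to protect hospitals at least cost should exploit these precautions. They come late, however, because news takes time to spread and habits take time to change.

The standard setting for such questions is the SIR model [9]. Behavior can be included statically, by letting the infection rate depend on current prevalence [5]. It can also be included dynamically, through an additional state variable. A common choice is the *information index* of d'Onofrio and Manfredi [6], a weighted average of past prevalence. The distinction matters, since a lagged response can produce repeated waves [16].

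For the classical SIR model, several optimal control problems have been solved exactly. Miclo, Spiro, and Weibull [11] minimize a linear intervention cost subject to a cap on prevalence and show that *filling the box* is optimal. The planner does nothing until the cap is reached, and then holds prevalence at the cap until it would decline by itself. Variants with bounded controls are solved in [3, 8], and other objectives are treated in [4, 12, 13].

The closest work to ours is by Alutto, Cianfanelli, Como, Fagnani, and Parise [1], who build on [2]. They prove that filling the box remains the unique optimum under static behavioral feedback, provided that the reproduction number increases with the susceptible fraction and does not increase with prevalence. They point to dynamic behavioral variables as an obstacle to exact analysis, and they leave delayed responses open. Interventions under dynamic behavior have been optimized numerically, for instance in [10, 14]. We are not aware of a published exact characterization of the capacity-constrained optimum with a lagged response.

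We give one for exponentially fading memory. Our results concern the separable infection rates of Assumption 1 and the growing outbreaks of Assumption 2.

- For every positive lag, filling the box is not optimal. All optimal controls stop strictly below capacity, and prevalence then rebounds to capacity (Theorem 2.1).
- Suppose that the lag is at least two infectious periods, or that the response is saturating and either $R_0\le3$ or the lag is below an explicit bound. Then every optimal control is a single intervention from an explicit one-parameter family, and it is unique for almost every initial state (Theorem 2.3). For long lags, the intervention always ends by forcing prevalence down.
- Over all parameter values, the ratio between the cost of filling the box and the optimal cost is unbounded (Proposition 5.1).

The mechanism is that a restriction removes a fixed fraction of transmission, so it achieves more before voluntary precautions have reduced transmission. As long as behavior is still catching up, it pays to bring the last part of the intervention forward.

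The resulting infection curve resembles the twin-peaked "maintain, then suppress" curve of Morris, Rossine, Plotkin, and Levin [13]. There, a fixed intervention length forces a final full lockdown in a model without behavior. Here there is no deadline, and a full lockdown is never used.

The proof in [1] uses planar geometry and the unimodality of the infection curve, neither of which is available with a lag. We use the state-constrained maximum principle, as [3] does for the classical model. The new ingredients are a comparison of successive waves, a control-independent identity that fixes the signs of the costates, and an invariant region that excludes repeated interventions.

Section 2 presents the model and the main results. Section 3 treats the uncontrolled dynamics, and Section 4 contains the proofs of the theorems. Section 5 gives the example, and Section 6 lists open questions.

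### 1.1. Notation

Dots denote time derivatives, and primes denote derivatives of functions of one variable. We omit the arguments of functions evaluated along a solution. Controls are measurable and are identified when they agree almost everywhere (a.e.). Time is measured in mean infectious periods, so the recovery rate is $1$.

## 2. Controlled SIR Model with Lagged Behavioral Feedback

### 2.1. Model definition

Let $x$ and $y$ be the susceptible and infected fractions, and let $m$ be the perceived prevalence. Given a control $u:[0,\infty)\to[0,1]$, the model is

$$
\dot x=-ny,\qquad \dot y=(n-1)y,\qquad \dot m=\alpha(y-m), \tag{2.1}
$$

where

$$
n=(1-u)R,\qquad R=R(x,m)=\frac{r(x)}{\psi(m)}.
$$

Here $r(x)$ is the reproduction number without precautions, and $\psi(m)$ is the factor by which precautions divide it. The mean lag is $1/\alpha\in(0,\infty)$. Replacing the last equation by $m=y$ gives a model of the type studied in [1].

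Solutions are unique and global, they remain positive, and $\frac{d}{dt}(x+y)=-y$. We fix a threshold $\bar y\in(0,1]$.

**Assumption 1.** The functions $r$ and $\psi>0$ are $\mathcal C^3$ on $[0,1]$, with $r(0)=0$, $r'>0$, $r''\le0$, and $\psi(0)=1$. On $[0,\bar y]$,

$$
\psi'>0,\qquad 0\le\bar y\,\psi''\le\psi',\qquad m\psi'\le\psi .
$$

**Example 1.** Let $r(x)=\beta_0x$. Assumption 1 holds for the *saturating response* $\psi=1+am$ for every $a>0$. It also holds for $\psi=e^{am}$ if $0<a\bar y\le1$, and for $\psi=1/(1-am)$ if $0<a<1$ and $3a\bar y\le1$. The first and the last are lagged versions of the responses in [1, Example 1].

### 2.2. Problem statement

A control is *feasible* if $y(t)\le\bar y$ for all $t\ge0$. The problem is

$$
V^*(x_0,y_0,m_0)=\inf_{u\text{ feasible}}J(u),\qquad J(u)=\int_0^\infty u(t)\,dt. \tag{2.2}
$$

A state is *safe* if $u\equiv0$ is feasible from it.

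**Assumption 2.** The initial state is positive and not safe. It satisfies $x_0+y_0\le1$, $y_0<\bar y$, $R(x_0,m_0)>1$, and

$$
0\le\alpha(y_0-m_0)\le\big(R(x_0,m_0)-1\big)m_0. \tag{2.3}
$$

Condition (2.3) says that $0\le\dot m/m\le\dot y/y$ initially, in the absence of control. It holds, for example, if $m_0=y_0$. We write $R_0=r(x_0)$, so that $R\le R_0$ along feasible solutions.

Let $\rho=1-1/R$. The *filling-the-box* control $u^{\rm box}$ equals $\max\{\rho,0\}$ when $y=\bar y$, and $0$ otherwise.

### 2.3. Main results

Define the following functions of the state:

$$
\kappa=\frac{\psi'}{\psi},\quad k=\kappa y,\quad q=\frac my,\quad g=\alpha(1-q),\quad \chi=\frac{r'}{\alpha\kappa r},\quad \ell=(y-m)\frac{\psi''}{\psi'}.
$$

The product $kg=\frac{d}{dt}\ln\psi(m)$ is the rate at which behavior is adapting, while $R-1$ is the uncontrolled growth rate of prevalence. For $b\in\mathbb R$, put

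$$
F(b)=b+q+(1-\ell)g,\qquad G=1+q+\chi(1+kg).
$$

The *singular feedback* is

$$
u_s=1-\frac{F(b_s)}{RG},\qquad\text{where}\quad b_s=\frac1q\Big(g-\frac{R-1}{k}\Big). \tag{2.4}
$$

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, with any $\alpha>0$. Then (2.2) has an optimal control. Let $u$ be any optimal control, and let $T$ be the first time at which $R=1$. Then $T<\infty$ and the following hold.*

*(i) For a.e. $t$ we have $u<1$, and one of three alternatives occurs:*

- *$u=0$;*
- *$y=\bar y$ and $u=\rho$;*
- *$y<\bar y$, $u=u_s$, and $(1-q)kg<R-1<kg$.*

*(ii) There is $T_3<T$ such that $u=0$ after $T_3$. Prevalence increases strictly on $[T_3,T]$, with $y(T)=\bar y$, and $y<\bar y$ after $T$.*

*(iii) Filling the box is feasible, and $J(u^{\rm box})>V^*$.*

To determine the order in which the three laws are used, we impose one more condition.

**Assumption 3.** At least one of the following holds:

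- (a) $\dfrac1\alpha+\dfrac1{R_0-1}\ge2$, which is true whenever $\alpha\le1/2$ or $R_0\le3/2$;
- (b) $\psi=1+am$ and $R_0\le3$;
- (c) $\psi=1+am$ and $\alpha\ge\frac12R_0(R_0-1)+2\bar yR_0\,r'(0)$.

**Definition 2.2.** For $\theta>0$, the control $u^\theta$ equals $u^{\rm box}$ on $[0,\theta)$. It then follows $u_s$ until the state first becomes safe, and vanishes afterwards.

If $y$ reaches $\bar y$ from below while $u_s$ is in use, a holding phase is inserted. During this phase $u=\rho$, and $b$ solves

$$
\dot b=\alpha\big[b-1-(\chi k+\ell)b\big],
$$

starting from $b=b_s$. The phase lasts as long as $b\ge b_s$, after which $u_s$ resumes.

We denote by $\Theta$ the set of $\theta$ for which this rule defines a feasible control with values in $[0,1]$.

**Theorem 2.3.** *Let Assumptions 1–3 hold.*

*(i) For every optimal control there are times $0<T_0\le T_1\le T_2\le T_3<T$ such that $u>0$ on $[T_0,T_3)$ and the solution has the following phases, of which some of the middle three may be empty.*

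| Phase | Interval | Control | Prevalence |
|---|---|---|---|
| wait | $[0,T_0)$ | $0$ | strictly increasing |
| brake | $[T_0,T_1)$ | $u_s$ | strictly increasing |
| fill | $[T_1,T_2)$ | $\rho$ | equal to $\bar y$ |
| squeeze | $[T_2,T_3)$ | $u_s$ | strictly decreasing |
| release | $[T_3,\infty)$ | $0$ | rebounds to $\bar y$ at $T$ |

*Under Assumption 3(a), the brake phase is empty and the squeeze phase is not.*

*(ii) The optimal controls are exactly the controls $u^\theta$ for which $\theta$ minimizes $J(u^\theta)$ over $\Theta$.*

*(iii) For fixed $r,\psi,\alpha,\bar y$, the optimal control is unique for Lebesgue-almost every initial state satisfying Assumptions 2 and 3.*

In particular, these optimal controls are piecewise continuous, so they are also optimal in the class of controls used in [1].

## 3. Uncontrolled Model

Assumption 1 is in force from now on. Along any solution with $y,m\le\bar y$,

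$$
\dot R=-Rk(g+\alpha\chi n),\qquad \dot q=g-q(n-1). \tag{3.1}
$$

We shall use that $r'/r$ is decreasing in $x$, and that

$$
\kappa'(m)(y-m)<\kappa(m)\qquad\text{for }y,m\in(0,\bar y]. \tag{3.2}
$$

Indeed, the left side equals $\kappa[\ell+\kappa(m-y)]$. If $y\ge m$, the bracket is at most $\ell<1$. If $y<m$, it is less than $\kappa m\le1$.

### 3.1. Successive waves are lower

Without control, $\dot R=-KR$, where

$$
K=\alpha\kappa(m)(y-m)+\frac{r'(x)}{r(x)}Ry .
$$

**Proposition 3.1.** *Consider a positive uncontrolled solution with $y(0),m(0)\le\bar y$, $R(0)=1$, and $K(0)\ge0$. Then $R<1$ for small $t>0$, and $y(t)<y(0)$ for all $t>0$.*

*Proof.* We argue as long as $y\le\bar y$, which also ensures $m\le\bar y$.

If $R=1$ and $K=0$ at some time, then $\dot y=\dot R=0$ and $\dot m<0$ at that time. By (3.2), $\dot K>0$, so $\ddot R<0$. Hence the zeros of $R-1$ are isolated, and $R<1$ just after every zero at which $K\ge0$. Thus $y$ is piecewise strictly monotone and starts by decreasing.

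It suffices to show that an increasing stretch never regains the level from which the preceding decreasing stretch began. Suppose that $y$ decreases on $[t_0,t_1]$ and increases on $[t_1,t_2]$, with $R(t_0)=1$ and $y(t_2)=y(t_0)$. The function $U=R-1-\ln R\ge0$ satisfies $\dot U=-K\dot y/y$. Parametrizing both stretches by $y$ gives

$$
0\le U(t_2)-U(t_0)=\int_{y(t_1)}^{y(t_0)}\big(K_\downarrow-K_\uparrow\big)\frac{dy}y .
$$

At each level $y>y(t_1)$ we have $x_\uparrow<x_\downarrow$ and $R_\uparrow\ge1\ge R_\downarrow$, and therefore $m_\uparrow<m_\downarrow$. By (3.2), the first term of $K$ is larger on the increasing stretch. So is the second. The integral is therefore negative, a contradiction. ∎

### 3.2. Reduction to a finite horizon

**Lemma 3.2.** *Consider a positive initial state with $x_0+y_0\le1$, $m_0<\bar y$, and $R>1$. Under any control of finite cost, $R$ reaches $1$ at a first time $T\le e^{J(u)}/y_0$. If $y\le\bar y$ on $[0,T]$, the state at $T$ satisfies the hypotheses of Proposition 3.1, and so it is safe.*

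*Proof.* While $R>1$ we have $\dot y/y\ge-u$, so $y\ge y_0e^{-J(u)}$. Since $\int_0^\infty y\,dt\le1$, the bound on $T$ follows. Under any control, $\dot R\ge-KR$. If $K(T)<0$, then $R$ would be increasing just before $T$, which is impossible. ∎

**Lemma 3.3.** *Under Assumption 2, $u^{\rm box}$ is feasible, costs at most $1/\bar y$, and is positive just before the first time at which $R=1$. An optimal control exists, and every optimal control vanishes after its time $T$.*

*Proof.* The initial state is not safe, so by Lemma 3.2 the uncontrolled solution reaches $\bar y$ while $R>1$. On the plateau that follows, $\dot x=-\bar y$. Hence $R$ reaches $1$ within time $1/\bar y$, and Lemma 3.2 applies. This proves the claims on $u^{\rm box}$.

Any feasible control of finite cost can be switched off at $T$, which proves the last claim. It also yields a minimizing sequence supported in a common bounded interval. A subsequence converges weak-$*$ in $L^\infty$. Since (2.1) is affine in $u$, the solutions converge locally uniformly. The limit is feasible and optimal. ∎

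## 4. Proofs of the Main Results

Let Assumptions 1 and 2 hold, and fix an optimal control $u$. Along its solution, $0<m<\bar y$ at all times and $R>1$ on $[0,T)$.

### 4.1. Necessary conditions

By Proposition 3.1, there is $T'>T$ such that $R<1$ and $y<\bar y$ on $(T,T']$. Any uniformly close solution on $[0,T']$ that respects the threshold also reaches $R=1$, and its control can be switched off there. Hence $u$ is a strong local minimizer of $\int_0^{T'}u\,dt$ subject to $y\le\bar y$, with free right endpoint.

We use the coordinates $X=(z,w,m)$, where $z=1-x-y$ and $w=\ln y$. We write the costate as $p=(-A,\,E/R,\,-B/\alpha)$, and we treat $p$ as independent of $X$ when differentiating the Hamiltonian $H=\lambda_0u+p\cdot\dot X$. Its value is

$$
H=(\lambda_0-E)u+E-\frac ER-Ay-B(y-m).
$$

The maximum principle for autonomous problems with a state constraint [15, Theorem 9.3.1] gives a number $\lambda_0\in\{0,1\}$, a finite measure $\nu\ge0$ supported in $\{t:y(t)=\bar y\}$, and a right-continuous function $p$ of bounded variation, such that:

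- $(\lambda_0,\nu)\ne(0,0)$ and $p(T')=0$;
- $dp=-\nabla_XH\,dt-(0,1,0)\,d\nu$;
- $u(t)$ minimizes $H$ for a.e. $t$, and $H$ is a.e. constant.

Thus $u=0$ where $E<\lambda_0$, and $u=1$ where $E>\lambda_0$. Using (3.1), the adjoint equations become

$$
\begin{aligned}
\dot A&=-\alpha\chi\kappa(1-u)E,\\
\dot B&=\alpha B-\alpha\kappa(1-u)E,\\
dE&=\big[R(A+B)y-Ekg\big]dt-R\,d\nu .
\end{aligned}\tag{4.1}
$$

One can read $E$ as the marginal benefit of the control, $A$ as the shadow cost of susceptibles, and $B/\alpha$ as the shadow value of awareness.

We shall repeatedly use the following consequence of feasibility:

$$
\text{if }y(t)=\bar y,\text{ then }u\text{ is not a.e. equal to }1\text{ on any interval }(t-\varepsilon,t). \tag{4.2}
$$

**Lemma 4.1.** *We have $\lambda_0=1$, $y(T)=\bar y$, $A(T)=B(T)=0$, and $0<E(T^-)\le1$. On $[0,T)$, the function $E$ is continuous, it equals $1$ wherever $y=\bar y$, and*

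$$
\min\{E,1\}-\frac ER=Ay+B(y-m). \tag{4.3}
$$

*Proof.* If $\nu=0$, then $p=0$, $\lambda_0=1$, and $u\equiv0$, contrary to Assumption 2. So $\bar t=\max\operatorname{supp}\nu\in(0,T]$ exists, and $p=0$ on $[\bar t,T']$.

Gronwall's inequality gives $|p(t)|\le C\nu((t,\bar t])$ for $t<\bar t$. Substituting this bound in the adjoint equation gives

$$
E(t)/R(t)=\nu((t,\bar t])\,\big(1+O(\bar t-t)\big).
$$

Hence $E>0$ just before $\bar t$, and (4.2) forces $\lambda_0=1$. Then $u=0$ after $\bar t$, so feasibility requires $R(\bar t)\le1$. This shows that $\bar t=T$. Moreover, the constant value of $H$ is $0$.

Let $t<T$ and $y(t)=\bar y$. By (4.2), $E(t^-)\le1$. Also $E(t^+)\ge1$, since otherwise $u=0$ just after $t$ and $y$ would exceed $\bar y$. The jumps of $E$ are downward, so both limits equal $1$. This proves continuity, and (4.3) is the identity $H=0$.

Finally, $E(T^-)=\nu(\{T\})\le1$ by (4.2). If this limit were $0$, then just before $T$ we would have $E<1$, and hence $y<\bar y$. Then $T\notin\operatorname{supp}\nu$, a contradiction. ∎

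### 4.2. Signs of the costates

The adjoint system contains a negative feedback loop, so its signs cannot be read off directly. They follow from identity (4.4) below, from which the control cancels.

**Lemma 4.2.** *On $[0,T)$ we have $B>0$, $A>\chi B$, and $E>0$.*

*Proof.* By (4.1),

$$
\frac d{dt}(A-\chi B)=-(\alpha\chi+\dot\chi)B. \tag{4.4}
$$

Since $r'/r$ is nondecreasing in time, (3.2) gives $\dot\chi/\chi\ge-\alpha(y-m)\kappa'/\kappa>-\alpha$. Consequently, $A(t)>\chi(t)B(t)$ whenever $B>0$ on $(t,T)$.

By Lemma 4.1 and (4.2),

$$
B(t)=\alpha\int_t^Te^{-\alpha(s-t)}\kappa(1-u)E\,ds>0
$$

for $t$ close to $T$. Suppose that $B$ has a last zero $t_0$ in $[0,T)$. Then $A(t_0)>0$, so (4.3) and $R>1$ imply $E(t_0)>0$. By (4.1), $e^{-\alpha t}B$ is nonincreasing near $t_0$. This contradicts $B>0$ on $(t_0,T)$ and proves the first two claims.

Since $y_0\ge m_0$, (4.3) gives $E(0)>0$. Wherever $E<1$, the measure $\nu$ vanishes and $\frac d{dt}(\psi E)=r(A+B)y>0$. Hence $E$ cannot reach $0$. ∎

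On $[0,T)$ we may therefore define the continuous functions

$$
b=\frac{RB}{\kappa E},\qquad c=\frac{R(A+B)}{\kappa E},\qquad \sigma=c-g .
$$

We abbreviate $F=F(b)$. Lemma 4.2, (4.1), and (4.3) give

$$
0<(1+\chi)b<c,\qquad dE=Ek\sigma\,dt-R\,d\nu, \tag{4.5}
$$

$$
\sigma=\frac{R-1}{k}-g+qb=q(b-b_s)\qquad\text{wherever }E\le1. \tag{4.6}
$$

On any interval where $E$ is absolutely continuous, differentiating $b=rB/(\psi'E)$ and $c=r(A+B)/(\psi'E)$ gives

$$
\begin{aligned}
\dot b&=\alpha(b-n)-b\big(\alpha\chi kn+\alpha\ell+\dot E/E\big),\\
\dot c&=\alpha(b-n-\chi n)-c\big(\alpha\chi kn+\alpha\ell+\dot E/E\big).
\end{aligned}\tag{4.7}
$$

Since $\dot g=-\alpha\dot q$, combining this with (3.1) yields

$$
\dot\sigma=\alpha(F-nG)-\alpha(\chi kn+\ell)\sigma-c\dot E/E . \tag{4.8}
$$

At a zero of $\sigma$ we have $g=c>0$, and hence

$$
q<1,\qquad 0\le\ell<1,\qquad 0<b<\frac g{1+\chi},\qquad F>q,\qquad G>1+q. \tag{4.9}
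$$

**Lemma 4.3.** *We have $E\le1$ on $[0,T)$, and $\sigma(0)>0$.*

*Proof.* By (2.3) and $kq=m\kappa\le1$,

$$
kg\le R-1\qquad\text{at }t=0. \tag{4.10}
$$

Let $I$ be a component of $\{t\in[0,T):E>1\}$. On $I$ we have $n=0$ and $\dot E=Ek\sigma$. By (4.2), its right endpoint $t_1$ is less than $T$, so $E(t_1)=1$.

At any zero of $\sigma$ in $I$, (4.8) gives $\dot\sigma=\alpha F>0$. If $\sigma$ were positive somewhere in $I$, it would remain positive, and $E$ could not return to $1$. So $\sigma\le0$ on $I$. Then $E$ is nonincreasing on $I$, which forces $I=[0,t_1)$. Also $g\ge c>0$ on $I$, that is, $\dot m>0$.

On $I$, $x$ is constant and $\dot y=-y$. Therefore

$$
\frac d{dt}\big[\psi\,(kg+1-R)\big]=\frac d{dt}\big[\psi'\dot m+\psi-r\big]=-\alpha\psi'\big[m+(1-\ell)\dot m\big]<0 .
$$

Thus $kg\le R-1$ at $t_1$, and (4.6) gives $\sigma(t_1)>0$, a contradiction. Hence $E\le1$. Now (4.6) and (4.10) give $\sigma(0)>0$. ∎

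### 4.3. Proof of Theorem 2.1

Existence was proved in Lemma 3.3. Define

$$
\mathcal C=\{t\in[0,T):E(t)=1\}.
$$

The control vanishes outside $\mathcal C$, so $\mathcal C$ has positive measure. By Lemma 4.1, it contains every $t<T$ with $y(t)=\bar y$.

Let $t\in\mathcal C$. If $t>0$, then $\sigma(t)\ge0$, since otherwise (4.5) would give $E>1$ just before $t$. If $y(t)<\bar y$, then $\sigma(t)\le0$, since otherwise $E>1$ just after $t$. In particular, $0\notin\mathcal C$, and

$$
\sigma\ge0\ \text{ on }\mathcal C,\qquad \sigma=0\ \text{ on }\mathcal C\cap\{y<\bar y\}. \tag{4.11}
$$

(i) The derivative of an absolutely continuous function vanishes a.e. on each of its level sets. Hence $n=1$, that is, $u=\rho$, a.e. on $\{y=\bar y\}$. Likewise $\dot\sigma=\dot E=0$ a.e. on $\mathcal C\cap\{y<\bar y\}$.

On the latter set, (4.6) gives $b=b_s$, and (4.8) gives $n=F/G>0$. Thus $u=u_s<1$. The bounds on $R-1$ are equivalent to $0<b_s<g$, which follows from (4.9).

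(ii) As $t\uparrow T$, Lemma 4.1 gives $c\to0$. Hence

$$
\sigma\to-\alpha\big(1-m(T)/\bar y\big)<0 .
$$

By (4.11), $\mathcal C$ is a compact subset of $(0,T)$. Put $T_3=\max\mathcal C$. On $(T_3,T)$ we have $u=0$ and $R>1$, so $y$ increases strictly to $y(T)=\bar y$. Proposition 3.1 covers $t>T$.

(iii) By Lemma 3.3, $u^{\rm box}$ is feasible and violates (ii). So it is not optimal. ∎

### 4.4. Proof of Theorem 2.3

We need two more lemmas. The first will exclude pauses in the intervention.

**Lemma 4.4.** *Under Assumption 3, $F<RG$ at every zero of $\sigma$ in $[0,T)$. Under Assumption 3(a), $F<G$ at every such zero.*

*Proof.* By (3.1), $\dot q\ge\alpha-(\alpha+R_0-1)q$. Together with (2.3), this gives $q\ge\alpha/(\alpha+R_0-1)$ at all times. Hence

$$
g\le(R_0-1)q,\qquad g\le\Big(\frac1\alpha+\frac1{R_0-1}\Big)^{-1}. \tag{4.12}
$$

Under (a) we obtain $g\le1/2$, and (4.9) gives $F<q+2g\le q+1<G$.

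Now let $\psi=1+am$, so that $\ell=0$. Put

$$
\delta=g-q(R-1),\qquad \zeta=\alpha R\chi=\frac{r'}a,\qquad \omega=Rkq=R\Big(1-\frac Rr\Big).
$$

Then $\delta(0)\le0$ by (2.3), and $\zeta$ is nondecreasing in time. By (3.1) and $n\le R$, we have $\dot q\ge\delta$ and

$$
\dot\delta=-(\alpha+R-1)\dot q-q\dot R\le-(\alpha+R-1)\delta+\omega(g+\zeta).
$$

We claim that

$$
\delta\le\frac12+\frac{3\zeta}{4\alpha}\qquad\text{on }[0,T). \tag{4.13}
$$

The right side is nondecreasing, so it suffices to show that $\dot\delta\le0$ a.e. where (4.13) fails. At such times $g\ge\delta>1/2$ and $q<1$.

Under (b), (4.12) gives $q\ge1/4$, so $\alpha=g/(1-q)\ge4g/3$. Also $\omega\le R(3-R)/3\le3/4$. Therefore

$$
\dot\delta\le-\frac\alpha2+\omega g-(R-1)\delta
\le\Big(\omega-\frac23\Big)g-(R-1)\delta
\le(R-1)\Big[\frac{(2-R)g}3-\delta\Big].
$$

The bracket is negative if $R\ge2$. If $1<R<2$, it is nonpositive because $g\le\delta+1\le3\delta$.

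Under (c), we use $\omega g\le R_0(R_0-1)/4$ and $\omega\zeta=Rmr'/\psi\le\bar yR_0r'(0)$. These bounds give $\dot\delta\le-\alpha/2+\omega(g+\zeta)\le0$. This proves (4.13).

Since $\frac1{2+\chi}\ge\frac12-\frac\chi4$ and $R>1$, (4.13) implies $\delta\le\frac1{2+\chi}+R\chi$. At a zero of $\sigma$, (4.9) now gives

$$
\begin{aligned}
b+g&<\frac{2+\chi}{1+\chi}\big(\delta+q(R-1)\big)\\
&\le\frac{1+R\chi(2+\chi)+(R-1)}{1+\chi}+q(R-1)=R(1+\chi)+q(R-1).
\end{aligned}
$$

Hence $F=b+g+q<R(1+q+\chi)\le RG$. ∎

The second lemma will exclude local minima of prevalence during the intervention.

**Lemma 4.5.** *Let $\psi=1+am$. Consider a solution of (2.1) and (4.7) on an interval where $E\equiv1$ and $n$ is continuous. At any time where $n=1$, $F=G$, and $0<b<g$, we have $\frac d{dt}(F-G)<0$, the derivative being one-sided at an endpoint.*

*Proof.* Put $D=\chi(1+kg)$ and $\epsilon=\alpha\chi k=yr'/r$, so that $F-G=b+g-1-D$. At the time considered,

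$$
\dot b=\alpha(b-1)-\epsilon b,\qquad \dot g=-\alpha g,\qquad \dot k=-k^2g,\qquad \dot\chi\ge\chi(kg+\epsilon),
$$

where the last inequality uses $r''\le0$. It follows that $\dot D\ge\chi kg+\epsilon(D-g)$. Using $g-D=1-b$ and $b<g$, we obtain

$$
\frac d{dt}(F-G)<-\alpha+\epsilon(1-2b).
$$

If $b\ge1$, the right side is negative. If $b<1$, then $g>D>\chi kg$. So $\epsilon<\alpha$, and the right side is again negative. ∎

*Proof of Theorem 2.3(i).* Suppose that $\mathcal C$ is not an interval, and take a gap with both endpoints in $\mathcal C$. On this gap, $n=R$, $E<1$, and $\dot E=Ek\sigma$. Since $E=1$ at both endpoints, $\sigma$ must pass from negative to positive values. However, (4.8) and Lemma 4.4 give $\dot\sigma=\alpha(F-RG)<0$ at each of its zeros there. This contradiction shows that $\mathcal C=[T_0,T_3]$ for some $T_0\in(0,T_3)$. Lemma 4.4 also gives $u>0$ on $\mathcal C$.

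On each component of $\mathcal C\cap\{y<\bar y\}$, the function $n=F/G$ is continuous, and $\dot y$ has the sign of $F-G$. Under (a), this sign is always negative. Under (b) or (c), Lemma 4.5 shows that $F-G$ has at most one zero, at which it passes from positive to negative.

In all cases, $y$ has no interior local minimum on such a component. So $\mathcal C\cap\{y=\bar y\}$ is either a closed interval $[T_1,T_2]$ or empty. If it is empty, let $T_1=T_2$ be the maximizer of $y$ on $\mathcal C$. This gives the five phases. Under (a) we have $T_1=T_0$, and $T_2<T_3$ because $y(T_3)<\bar y$ and $T_0<T_3$. ∎

*Proof of Theorem 2.3(ii).* It suffices to show that every optimal control is some $u^\theta$. Since $u>0$ on $[T_0,T_3)$, optimality implies that $T_3$ is the first time at which the state is safe.

Suppose that $y=\bar y$ somewhere in $\mathcal C$. Then $T_2<T_3$, and at $T_2$ we have $\sigma=0$ and $F\le G$. Continue the plateau formally beyond $T_2$, by solving (2.1) and the equations for $A$ and $B$ with $n=E=1$. Differentiating shows that (4.3), and hence (4.6), remains valid.

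On this continuation, $F<G$ just after $T_2$. This follows by continuity if $F<G$ at $T_2$, which is always so under (a), and from Lemma 4.5 otherwise. By (4.8), $\sigma<0$ just after $T_2$. In view of (4.11),

$$
T_2=\inf\{t\ge T_1:\ b<b_s\text{ along the continued plateau}\}. \tag{4.14}
$$

If $y(T_0)=\bar y$, then $u=u^\theta$ with $\theta=T_2$. If $y(T_0)<\bar y$, take $\theta=T_0$. Should the threshold then be reached during the intervention, continuity gives $b=b_s$ at $T_1$, and (4.7) and (4.14) are the holding rule of Definition 2.2. The feedback laws are $\mathcal C^1$ near the relevant states, so the closed-loop solutions are unique. Thus $u=u^\theta$ in this case too. ∎

*Proof of Theorem 2.3(iii).* The safe states form a closed set. Hence the states satisfying Assumption 2 with strict inequalities form an open set $\Omega$, and the other states satisfying Assumption 2 form a null set. By Lemma A.1 and Rademacher's theorem, $V^*$ is differentiable a.e. in $\Omega$.

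Let $X_0$ be a point of differentiability that satisfies Assumption 3. There is a $\mathcal C^1$ function $\varphi$ with $\varphi\le V^*$ near $X_0$ and equality at $X_0$ [7, §10.1.2]. Every optimal solution from $X_0$ is then a local minimizer of

$$
\int_0^{T'}u\,dt-\varphi(X(0))
$$

under the state constraint, with both endpoints free. The maximum principle gives multipliers as in Section 4.1 that also satisfy $p(0)=\lambda_0\nabla\varphi(X_0)$. All the preceding arguments apply to these multipliers, so $\lambda_0=1$.

Thus all optimal controls from $X_0$ admit the same initial costate. They have the same $T_0$, which is the first time at which $E=1$ under $u=0$. If $y(T_0)=\bar y$, they also have the same $T_2$, by (4.14). Hence they have the same $\theta$, and they coincide. ∎

## 5. Counterexample to Near-Optimality

Theorem 2.1 leaves open whether filling the box is always within a fixed factor of the optimum. It is not.

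**Proposition 5.1.** *For every $L\ge16$, there is an instance with $r(x)=Lx$ and a saturating response that satisfies Assumptions 1–3 and*

$$
\frac{J(u^{\rm box})}{V^*}>\frac L{16\ln L}.
$$

*Proof.* For small $\varepsilon>0$, take $\alpha=\varepsilon$, $\psi=1+m/\varepsilon^2$, and

$$
(x_0,y_0,m_0)=(1-\varepsilon,\varepsilon,\varepsilon^2),\qquad \bar y=\varepsilon\bar Y,\qquad \bar Y=3-\frac L2+L\ln\frac L4 .
$$

Condition (2.3) and Assumptions 1 and 3(a) hold. With $Y=y/\varepsilon$, the model becomes

$$
\dot x=-\varepsilon nY,\qquad \dot Y=(n-1)Y,\qquad \dot\psi=Y-\varepsilon(\psi-1),
$$

with $Y(0)=1$ and $\psi(0)=2$.

First let $\varepsilon=0$. Then $x\equiv1$ and $dY/d\psi=(1-u)L/\psi-1$. The uncontrolled orbit $Y=3-\psi+L\ln(\psi/2)$ crosses $\bar Y$ at $\psi=L/2$. Filling the box therefore costs

$$
\frac1{\bar Y}\int_{L/2}^L\Big(1-\frac\psi L\Big)d\psi=\frac L{8\bar Y}>\frac1{8\ln L}.
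$$

Instead, apply $u=1$ while $4\le\psi\le5$, and $u=0$ otherwise. During this lockdown $Y\ge L\ln2-2>L/2$, so its cost is less than $2/L$. Afterwards $Y=3-\psi+L\ln(2\psi/5)$. The maximum is attained at $\psi=L$, where $R=1$, and it equals

$$
\bar Y+L\Big(\ln\frac85-\frac12\Big)<\bar Y .
$$

All these crossings are transversal and occur in finite time. The strict inequalities therefore persist for small $\varepsilon>0$, up to the first time at which $R=1$. In particular, the initial state is not safe. By Lemma 3.2, the second control remains feasible when extended by zero beyond that time. ∎

## 6. Conclusion

For the infection rates and growing outbreaks of Assumptions 1 and 2, any positive lag in the behavioral response makes filling the box suboptimal. The planner should lift restrictions below capacity and let voluntary precautions, together with the depletion of susceptibles, stop the rebound. Under Assumption 3, which covers every lag for the saturating response with $R_0\le3$, the problem reduces to choosing one switching time.

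We do not have a closed formula for that time, and uniqueness is proved only for almost every initial state. Outside Assumption 3, Theorem 2.1 identifies the feedback laws and the final rebound, but not the number of interventions. Other memory kernels and imitation dynamics would require further arguments.

## Appendix A. Lipschitz Continuity of the Value Function

**Lemma A.1.** *Under Assumption 1, $V^*$ is locally Lipschitz on the set $\Omega$ of states that satisfy Assumption 2 with strict inequalities.*

*Proof.* Work in a compact ball contained in $\Omega$, in the coordinates $(z,w,m)$. The following bounds hold uniformly over optimal solutions that start in this ball:

- $T$ is bounded, by Lemmas 3.2 and 3.3;
- $y(T)-m(T)\ge(\bar y-m_0)e^{-\alpha T}$ is bounded away from $0$;
- $n$ is bounded away from $0$ on $[0,T]$.

For the last bound, note that $n\ge1$ except where $u=u_s$. There $n>q/G$ by (4.9). Moreover, $q\ge m_0e^{-\alpha T}$, and $G$ is bounded because $q<1$, $g<\alpha$, and $r(x)>1$.

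Take two initial states in the ball at a small distance $\eta$, and an optimal solution from the first. Tildes refer to the second. For a constant $\Lambda\ge1$, prescribe on $[0,T]$

$$
\tilde w(t)=w(t)+\tilde w_0-w_0-\eta\,(e^{\Lambda t}-1).
$$

Obtain $\tilde z$ and $\tilde m$ from $\dot{\tilde z}=\tilde y$ and $\dot{\tilde m}=\alpha(\tilde y-\tilde m)$. For $\eta$ small enough, depending on $\Lambda$, we have

$$
|\tilde R-R|\le M\eta e^{\Lambda t},\qquad \tilde n:=1+\dot{\tilde w}=n-\Lambda\eta e^{\Lambda t},
$$

with $M$ independent of $\Lambda$. If $\Lambda\ge M$ and $\eta$ is small, then $0\le\tilde n\le\tilde R$. The new path is therefore generated by the control $\tilde u=1-\tilde n/\tilde R\in[0,1]$, and $\tilde u=u+O(\eta)$.

For $t\ge(\ln2)/\Lambda$ we have $\tilde w\le w$. For smaller $t$ we have $\tilde w\le\tilde w_0+(R_0-1)t<\ln\bar y$, provided $\Lambda$ was chosen large enough. So the threshold is respected on $[0,T]$.

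If $\tilde R$ has not reached $1$ by time $T$, then $\tilde R(T)-1=O(\eta)$, while $\tilde y(T)-\tilde m(T)$ is bounded away from $0$. By (3.1), applying $\tilde u=1$ for a further time $O(\eta)$ brings $\tilde R$ to $1$. In either case, Lemma 3.2 allows the control to be switched off when $\tilde R$ first equals $1$. Hence $V^*(\tilde X_0)\le V^*(X_0)+O(\eta)$. Exchanging the two states completes the proof. ∎
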